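# On the Flow Bounds Implied by a Time-Dependent Model for the Unit Demand Vehicle Routing Problem: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Godinho, Gouveia, Magnanti, Pesneau and Pires (2007) proved that the linear programming relaxation of a time-dependent model for unit-demand vehicle routing implies two families of upper and lower flow bounds, the first under a condition on the node sets involved. We give a short proof of this result, with the misprints in one lower bound corrected. We decompose a fractional solution into walks, cut each walk at the arcs whose flow is to be bounded, and apply one elementary estimate to the pieces. The argument covers both families at once and allows more general arc sets. It also yields the conditional double-jump inequalities, under a condition on each of their two node sets. Finally, we show that the first family is not valid in general without its condition, which answers a question left open in that paper.

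**Keywords:** Vehicle Routing Problem, Time-dependent Formulations, Flow Decomposition, Jump Inequalities

## 1. Introduction

An instance of the unit-demand Capacitated Vehicle Routing Problem (CVRP) consists of a loopless directed graph $G=(V,A)$ with $V=\{1,\dots,n\}$, arc costs, and a positive integer $Q$. Node 1 is the depot, and the nodes of $N=V\setminus\{1\}$ are the clients. The task is to serve each client once, at least total cost, using routes through the depot with at most $Q$ clients each. Toth and Vigo (2002) give general background. Gouveia (1995) and Letchford and Salazar-González (2006) use projection to compare formulations of the problem, including the single-commodity flow model of Gavish and Graves (1978). Godinho, Gouveia, Magnanti, Pesneau and Pires (2007), cited below as GGMPP, adapt to the CVRP the time-dependent model of Picard and Queyranne (1978). Their main result (Propositions 5.1 and 5.2 of GGMPP) is that its linear programming relaxation implies large families of flow bounds that the single-commodity model lacks. Their proof, the only one we know of, uses four lemmas. It adds up inequalities derived from the layer equations, with multipliers that depend on the layer and the node sets, and follows the cancellations through triple sums.

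In this paper we obtain these bounds from one estimate about a single walk. The proof needs no multipliers and no distinction between the families, and the lower bounds follow by reading the walk backwards. Several ingredients are known:

- Jump arcs come from Dahl (1999); see also Dahl and Gouveia (2004).
- The weighted jump term, and its interpretation along a path leaving the depot, are in Section 5.1 of GGMPP.
- The equivalence of flows and combinations of paths is classical; de Lima et al. (2022) survey its use for layered models. Our walks are the $q$-routes of Christofides, Mingozzi and Toth (1981).
- Letchford and Salazar-González (2006) derive projected inequalities from route-based formulations.

The step we add is to cut the walk at the arcs being bounded. This handles walks that use such arcs many times, which is where the difficulty lies.

Sections 2 and 3 describe the two models, and Section 4 relates them. Section 5 presents the flow bounds, and Section 6 the double-jump inequalities. The Appendix contains the proof of the main result. We do not treat the strengthened model MPQ\* of GGMPP.

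## 2. The Single-Commodity Flow Formulation

For a vector $g$ indexed by arcs, $g(F)$ is its sum over an arc set $F$, and $g(S,T)$ is its sum over the arcs from $S$ to $T$. A subscript $L$ denotes a linear programming relaxation. Both relaxations below contain the assignment constraints

$$x(V,j)=x(j,V)=1\quad(j\in N),\qquad x\ge 0. \tag{2.1}$$

In the single-commodity model SCF, the variable $f_{ij}$ counts the clients still to be served when a vehicle traverses $(i,j)$. The relaxation $\mathrm{SCF}_L$ consists of (2.1) and, for clients $i$ and $j$,

$$f(V,j)-f(j,V)=1, \tag{2.2}$$

$$x_{ij}\le f_{ij}\le (Q-1)x_{ij},\qquad x_{1j}\le f_{1j}\le Qx_{1j},\qquad f_{j1}=0. \tag{2.3}$$

Summing (2.2) gives the depot equation $f(1,N)=n-1$.

## 3. The Modified Picard and Queyranne Formulation and Its Walks

The model MPQ uses a layered graph with a source, a sink, and a copy $j^h$ of each client $j$ for $h=1,\dots,Q$. Its variables are flows on the arcs of this graph:

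- $z^h_{1j}$ goes from the source to $j^h$, for $1\le h\le Q$;
- $z^h_{ij}$ goes from $i^{h-1}$ to $j^h$, for clients $i,j$ and $2\le h\le Q$;
- $z^{Q+1}_{j1}$ goes from $j^Q$ to the sink.

A variable is present only if the underlying arc belongs to $A$, and absent variables are read as zero. The relaxation $\mathrm{MPQ}_L$ consists of (2.1), $z\ge0$, and

$$z^h(V,j)=z^{h+1}(j,V)\qquad(j\in N,\ 1\le h\le Q), \tag{3.1}$$

$$x_{ij}=\sum_h z^h_{ij},\qquad f_{ij}=\sum_h (Q+1-h)\,z^h_{ij}. \tag{3.2}$$

Every CVRP solution gives a feasible point of $\mathrm{MPQ}_L$.

By a *walk* we mean a sequence $v_0,v_1,\dots,v_r,v_{r+1}$ along arcs of $G$, where $v_0=v_{r+1}=1$, $1\le r\le Q$, and $v_1,\dots,v_r$ are clients, possibly repeated. Its *step* $t$ is $(v_t,v_{t+1})$, and the *load* of this step is $r-t$. For a walk, $x_{ij}$ denotes the number of steps on the arc $(i,j)$, and $f_{ij}$ denotes their total load.

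We use one standard fact. A nonnegative flow in an acyclic network, conserved everywhere except at the source and the sink, is a nonnegative combination of source–sink paths (Ahuja, Magnanti and Orlin (1993), Theorem 3.5). To see this, repeatedly subtract a path of positive arcs until one of its arcs is empty.

A source–sink path of the layered graph with $r$ clients is a walk whose step $t$ has index $h=Q+1-r+t$. The coefficient $Q+1-h$ in (3.2) is therefore its load. This proves the following.

**Observation 3.1.** *For every feasible point of $\mathrm{MPQ}_L$, the pair $(x,f)$ is a nonnegative combination of the pairs given by walks. Hence $\mathrm{MPQ}_L$ implies every homogeneous linear inequality in $(x,f)$ that holds for all walks.*

## 4. Relating the Two Relaxations

As a first use of walks, we recover Proposition 4.1 of GGMPP.

**Proposition 4.1.** *If $(x,f,z)$ is feasible for $\mathrm{MPQ}_L$, then $(x,f)$ is feasible for $\mathrm{SCF}_L$.*

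**Proof.** Every walk satisfies (2.3). Its load drops by one at each visit to a client, so it also satisfies $f(V,j)-f(j,V)=x(V,j)$. Observation 3.1 and (2.1) now give (2.2) and (2.3). □

## 5. Flow Bounds Implied by MPQ in the $x_{ij}$ and $f_{ij}$ Space

The simplest of the bounds is $f_{ij}\le (Q-2)x_{ij}+x_{1i}$, for an arc between clients. It expresses that the load on $(i,j)$ can reach $Q-1$ only if the vehicle came to $i$ directly from the depot. The general bounds apply the same reasoning at greater distances from the depot.

### 5.1 The Two Families

For an ordered partition $(T_0,\dots,T_m)$ of $V$, define the weighted jump term

$$J(T_0,\dots,T_m)=\sum_{q\ge p+2}(q-p-1)\,x(T_p,T_q).$$

Let $1\le k\le Q-2$. The first family, (5.6a/b) in GGMPP, concerns disjoint client sets $S,S'$ and a partition $(S_0,\dots,S_{k+1})$ of $V$:

$$f(S',S)\le (Q-1-k)\,x(S',S)+J(S_0,\dots,S_{k+1})\qquad\text{if } S_0=\{1\},\ S_{k+1}=S', \tag{5.1a}$$

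$$f(S,S')\ge (k+1)\,x(S,S')-J(S_0,\dots,S_{k+1})\qquad\text{if } S_0=S',\ S_{k+1}=\{1\}. \tag{5.1b}$$

The second family, (5.7a/b) in GGMPP, concerns a partition $(S_1,\dots,S_{k+1},S)$ of $N$:

$$\sum_{u=2}^{k+1}f(S_u,S)\le\sum_{u=2}^{k+1}(Q-u)\,x(S_u,S)+J(\{1\},S_1\cup S,S_2,\dots,S_{k+1}), \tag{5.2a}$$

$$\sum_{u=2}^{k+1}f(S,S_u)\ge\sum_{u=2}^{k+1}u\,x(S,S_u)-J(S_{k+1},\dots,S_2,S_1\cup S,\{1\}). \tag{5.2b}$$

In (5.2b) we have corrected two misprints, following the arc directions and the order of sets used in Section 6.2 of GGMPP. Their display (5.7b) shifts an index, so that the sets overlap, and it has $(S_u,S)$ in place of $(S,S_u)$. With that direction, the route $1,a,b,c,1$ violates the bound for $k=1$, $S_1=\{a\}$, $S_2=\{b\}$ and $S=\{c\}$.

### 5.2 One Bound for Both Families

We replace partitions by node labels. Give each node $j$ a real label $\ell(j)$, with $\ell(1)=0$, and for each ordered pair of nodes put

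$$w_{ij}=\max\{0,\ \ell(j)-\ell(i)-1\}.$$

A step from $i$ to $j$ then raises the label by at most $1+w_{ij}$.

**Proposition 5.1.** *Let $F$ be any set of arcs between clients.*

*(a) If $\ell(j)\le2$ for all $(i,j)\in F$, then $\mathrm{MPQ}_L$ implies*

$$f(F)\le\sum_{(i,j)\in F}\bigl(Q-\ell(i)\bigr)x_{ij}+\sum_{(i,j)\in A}w_{ij}x_{ij}. \tag{5.3a}$$

*(b) If $\ell(i)\le2$ for all $(i,j)\in F$, then $\mathrm{MPQ}_L$ implies*

$$f(F)\ge\sum_{(i,j)\in F}\ell(j)\,x_{ij}-\sum_{(i,j)\in A}w_{ji}x_{ij}. \tag{5.3b}$$

The proof is in the Appendix. The idea is that a walk can reach a high label early only by paying for jumps. After using an arc of $F$, it has made at least two steps and is back at a label of at most 2, so it must pay again.

The main result of GGMPP follows by choosing the labels.

**Corollary 5.2** (Propositions 5.1 and 5.2 of GGMPP). *The relaxation $\mathrm{MPQ}_L$ implies*

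*i) inequality (5.1a) when $S\subseteq S_1\cup S_2$, and inequality (5.1b) when $S\subseteq S_{k-1}\cup S_k$; these conditions hold automatically for $k\le2$;*

*ii) all the inequalities (5.2a) and (5.2b).*

**Proof.** Apply Proposition 5.1 with the choices below. In each case the nodes of $S$ have labels at most 2, and the sum involving $w$ is exactly the term $J$.

| Inequality | Part | Arcs in $F$ | Labels |
|---|---|---|---|
| (5.1a) | (a) | from $S'$ to $S$ | $q$ on $S_q$ |
| (5.1b) | (b) | from $S$ to $S'$ | $k+1-q$ on $S_q$ |
| (5.2a) | (a) | from $S_2\cup\dots\cup S_{k+1}$ to $S$ | $u$ on $S_u$, and 1 on $S$ |
| (5.2b) | (b) | from $S$ to $S_2\cup\dots\cup S_{k+1}$ | $u$ on $S_u$, and 1 on $S$ |

□

### 5.3 The Bounds Are Not Implied by SCF

GGMPP illustrate the gain over SCF with an instance having $Q=3$. The following construction works for all the parameters.

**Proposition 5.3.** *Let $1\le k\le Q-2$, and let $G$ be complete with $n=Q+2$. Each of (5.1a), (5.1b), (5.2a) and (5.2b) has a member with this $k$ that is covered by Corollary 5.2 and is not implied by $\mathrm{SCF}_L$.*

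**Proof.** Take integers $\alpha,\beta\ge2$ with $\alpha+\beta=Q+1$, and name the clients $a_1,\dots,a_\alpha,b_1,\dots,b_\beta$. Set $x=1$ along the paths $1,a_1,\dots,a_\alpha$ and $b_1,\dots,b_\beta,1$. Set $x=1/2$ on $(a_\alpha,b_1)$, $(a_\alpha,1)$ and $(1,b_1)$.

Put $\varphi=\beta/2-1/4$. Send flow $\varphi$ on $(a_\alpha,b_1)$, flow $\beta-\varphi$ on $(1,b_1)$, flow $\varphi+\alpha+1-u$ into $a_u$, and flow $\beta-u$ out of $b_u$. All other values are zero. Constraints (2.1) and (2.2) hold. So does (2.3), because $2\le\beta\le Q-1$ and $\varphi+\alpha<Q$.

For the upper bounds, take $\alpha=k+1$ and $S=\{b_1\}$. Label $a_u$ by $u$ and all other clients by 1. The jump term vanishes, and both bounds read $\varphi\le(\beta-1)/2$, which is false.

For the lower bounds, take $\beta=k+1$ and $S=\{a_\alpha\}$. Label $b_u$ by $\beta+1-u$ and all other clients by 1. Both bounds now read $\varphi\ge\beta/2$, which is also false. □

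### 5.4 The Condition on $S$ Cannot Be Dropped

GGMPP ask whether $\mathrm{MPQ}_L$ implies (5.1a/b) for all sets $S$. It does not, since these inequalities can cut off integer solutions.

**Proposition 5.4.** *Let $3\le k\le Q-2$, and let $G$ be complete with $n=Q+2$. Each of (5.1a) and (5.1b) has a member with this $k$ that is violated by a CVRP solution.*

**Proof.** Use the route $1,e,1$ and the following route with $Q$ clients:

$$1,\ a,\ b,\ c_4,\dots,c_k,\ a',\ b',\ d_1,\dots,d_{Q-k-1},\ 1.$$

There are no nodes $c_u$ when $k=3$. Label $e$ by 1, each $d_u$ by 2, the nodes of $S=\{b,b'\}$ by 3, each $c_u$ by $u$, and the nodes of $S'=\{a,a'\}$ by $k+1$.

The only jump is $(1,a)$, of weight $k$. The loads on $(a,b)$ and $(a',b')$ are $Q-1$ and $Q-k$. So (5.1a) reads $2Q-k-1\le 2Q-k-2$, which is false. If we reverse the routes, these loads become 1 and $k$. Then (5.1b) reads $k+1\ge k+2$, which is again false. □

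## 6. Conditional Double-Jump Inequalities in the $x_{ij}$ Space

The same estimate gives the conditional version, due to GGMPP, of the double-jump inequalities of Godinho, Gouveia and Magnanti (2008). Let $U,W$ be disjoint client sets and let $2\le p\le Q-1$. Take two partitions of $V$:

- $(S_0,\dots,S_p)$, with $S_0=\{1\}$ and $S_p=U$;
- $(S'_0,\dots,S'_{Q-p+1})$, with $S'_0=W$ and $S'_{Q-p+1}=\{1\}$.

Let $CDJ$ be the set of arcs that advance by two or more places in at least one of these partitions. The next result is proved in the Appendix.

**Proposition 6.1.** *If $W\subseteq S_1\cup S_2$ and $U\subseteq S'_{Q-p-1}\cup S'_{Q-p}$, then $\mathrm{MPQ}_L$ implies $x(U,W)\le x(CDJ)$.*

The first condition is automatic for $p\le3$, and the second for $p\ge Q-2$. In particular, no condition is needed when $Q\le4$.

Proposition 6.1 of GGMPP omits both conditions when $p\le3$. We do not prove that case as stated, because it is false. Take $Q=5$, $p=2$, and the routes $1,c,a,b,a',b',1$ and $1,e,1$. Let $U=\{a,a'\}$ and $W=\{b,b'\}$, with partitions $(\{1\},N\setminus U,U)$ and $(W,U,\{c\},\{e\},\{1\})$. The only arc of $CDJ$ used is $(b',1)$, whereas $x(U,W)=2$.

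## Appendix

By Observation 3.1, it suffices in both proofs to consider a single walk $v_0,\dots,v_{r+1}$. Deleting its steps that lie in $F$ breaks it into *pieces*, some of which may be single nodes. For a piece $P$, let $w(P)$ and $\bar w(P)$ be the sums of $w_{ij}$ and of $w_{ji}$, respectively, over its steps $(i,j)$.

**Proposition 5.1.** *Let $F$ be a set of arcs between clients. Then $\mathrm{MPQ}_L$ implies (5.3a) if all heads of arcs of $F$ have labels at most 2, and (5.3b) if all tails do.*

**Proof.** (a) Let step $t$ lie in $F$, and let $P=(v_s,\dots,v_t)$ be the piece just before it. If $s=0$, then $\ell(v_s)=0$. Otherwise $v_s$ is the head of an arc of $F$. That arc does not leave the depot, so $s\ge2\ge\ell(v_s)$. In both cases $\ell(v_s)\le s$. Each of the $t-s$ steps $(i,j)$ of $P$ raises the label by at most $1+w_{ij}$, and so

$$\ell(v_t)\le t+w(P). \tag{A.1}$$

The load of step $t$ therefore satisfies

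$$r-t\ \le\ Q-t\ \le\ Q-\ell(v_t)+w(P).$$

Sum over the steps in $F$. Different steps are preceded by different pieces, and $w\ge0$, so we obtain (5.3a).

(b) Read the walk backwards. Heads and tails are exchanged, and $v_{t+1}$ now has index $r-t$. If step $t$ lies in $F$ and $P'$ is the piece just after it, then (A.1) becomes

$$\ell(v_{t+1})\le (r-t)+\bar w(P'). \tag{A.2}$$

Since $r-t$ is the load, summing over the steps in $F$ gives (5.3b). □

**Proposition 6.1.** *If $W\subseteq S_1\cup S_2$ and $U\subseteq S'_{Q-p-1}\cup S'_{Q-p}$, then $\mathrm{MPQ}_L$ implies $x(U,W)\le x(CDJ)$.*

**Proof.** Let $F$ be the set of arcs from $U$ to $W$. The first hypothesis gives (A.1) for the labels $q$ on $S_q$. The second gives (A.2) for the labels $Q-p+1-q$ on $S'_q$. Let step $t$ lie in $F$.

If $t<p$, then (A.1) gives $w(P)\ge p-t>0$. So the piece before step $t$ contains a step in $CDJ$, whose index is less than $p$.

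If $t\ge p$, then (A.2) gives $\bar w(P')\ge(Q-p+1)-(r-t)>0$. So the piece after step $t$ contains a step in $CDJ$, whose index is greater than $p$.

Within each case, different steps of $F$ use different pieces. The steps found in the two cases lie on opposite sides of $p$. Hence the walk has at least as many steps in $CDJ$ as in $F$. □
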